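\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand\D{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\title{A short proof that the flat topography is an extremal for periodic microalgal growth at constant volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The shape of the bottom of a raceway pond affects the light received by the microalgae that circulate in it. In a laminar model coupling the Han and Saint--Venant equations, Bernard, Lu, Sainte-Marie and Salomon proved that a flat bottom satisfies the first-order optimality conditions for the average growth rate, provided that the volume is fixed and the photoinhibition is periodic. We derive their theorem from one algebraic identity. The Hamiltonian is a term involving only the depth and the volume multiplier, plus a sum of products whose two factors both vanish at the steady state. The state equations, the adjoint equations and the stationarity condition then hold together, and the multiplier is explicit. The same identity shows, without adjoint variables, that the growth rate changes at most quadratically under small perturbations of the flat bottom that preserve the volume. We do not address whether the flat bottom is a maximizer.
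\end{abstract}

\paragraph{Keywords:}
periodic optimal control, weak maximum principle, microalgae, Han model, raceway pond, topography

\section{Introduction}

Microalgae are commonly cultivated in raceway ponds, which are shallow loops where the water is kept in motion. Cells near the surface are inhibited by an excess of light, while those near the bottom receive too little. An uneven bottom makes the depth of each cell vary along the loop, and one may hope that this improves growth. Small gains of this kind were found numerically in~\cite{BLSScontrol}.

Bernard, Lu, Sainte-Marie and Salomon~\cite{BLSS} formulated the question as an optimal control problem. Their main result~\cite[Theorem~3.1]{BLSS} is that, at constant volume and with periodic photoinhibition, the flat topography solves the optimality system of the weak maximum principle. Their proof starts from the expanded derivatives of the Hamiltonian. It integrates the state equations, finds the initial values from periodicity, treats the adjoint equations in the same way, and substitutes the results into the stationarity condition. An earlier version of that paper carries out a similar computation on Fourier modes.

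Related results are known in periodic control. The comparison of steady and periodic operation, with constant co-states attached to a steady state, is classical~\cite{HornLin,BFG}. For a class of bilinear systems, Katz, Kriecherbauer, Gr\"une and Margaliot~\cite{KKGM} showed that a perturbation of a constant control with zero mean has no first-order effect on the average output. They do so by differentiating the periodic orbit with respect to the control. For other models, Katriel~\cite{Katriel} and Massas and Margaliot~\cite{MM} compare periodic and constant inputs through exact identities, without computing the orbit.

Our approach is in the spirit of these last two works. We write the growth rate as its steady value plus a multiple of the right-hand side of the state equation. The state and its co-state then enter the Hamiltonian only through a product, and the theorem reduces to the fact that a product of two vanishing factors has zero gradient. The original proof is already elementary, and the extremal is the one found in~\cite{BLSS}. What we remove is the expansion of the optimality system and the integration of the state and adjoint equations. We also obtain the value of the volume multiplier, of which~\cite{BLSS} asserts the existence. Only the model and the formulation of the problems are taken from~\cite{BLSS}.

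Section~\ref{sec:model} recalls the model. In Section~\ref{sec:opti}, we prove the main theorem and treat its counterpart for a variable volume. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:second}, which is not needed for either theorem, bounds the variation of the growth rate directly.

\section{Hydrodynamic and biological models}\label{sec:model}

\subsection{Flow and light}

The pond is an interval $[0,L]$ carrying a steady Saint--Venant flow of discharge $Q_0>0$. The water depth $h>0$ determines the velocity $u$ and the topography $z_b$ through
\[
u=\frac{Q_0}{h},\qquad z_b=\frac{M_0}{g}-\frac{Q_0^2}{2gh^2}-h,
\]
where $g$ is the gravity and $M_0$ is a constant. We therefore take $h$ as the control. A constant depth gives a flat topography.

In this flow, each cell stays at a fixed fraction of the water depth. We follow $N_z\geq1$ trajectories, with fractions $\theta_i:=(i-\frac12)/N_z$. By the Beer--Lambert law, they receive the light intensities
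\begin{equation}\label{eq:light}
I_i(h):=I_s\,e^{-\varepsilon\theta_i h},\qquad i=1,\ldots,N_z,
\end{equation}
where $I_s>0$ is the intensity at the surface and $\varepsilon>0$ is the extinction coefficient.

\subsection{Photosystem dynamics and growth rate}

In the reduced Han model~\cite{Han,Lamare}, the inhibited fraction $C$ of the photosystems and the net growth rate $\mu$ satisfy
\[
\dot C=\beta(I)-\alpha(I)C,\qquad \mu(C,I)=\zeta(I)-\gamma(I)C,
\]
where
\[
\beta(I)=\frac{k_d\tau(\sigma I)^2}{\tau\sigma I+1},\quad
\alpha=\beta+k_r,\quad
\gamma(I)=\frac{k\sigma I}{\tau\sigma I+1},\quad
\zeta=\gamma-R.
\]
The constants $k_d,k_r,k,\tau,\sigma,R$ are positive, so that $\alpha>0$. Let $\mu_s:=\zeta-\gamma\beta/\alpha$ be the growth rate at the steady state $C=\beta/\alpha$. Adding and subtracting $\gamma\beta/\alpha$ gives the identity on which the paper rests:
\begin{equation}\label{eq:split}
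\mu(C,I)=\mu_s(I)+\frac{\gamma(I)}{\alpha(I)}\big(\beta(I)-\alpha(I)C\big).
\end{equation}

\subsection{Coupled system}

Since $\dot x=Q_0/h$, the state on the $i$-th trajectory, seen as a function of $x$, solves
\begin{equation}\label{eq:state}
C_i'=f_i(C_i,h):=\frac{h}{Q_0}\Big(\beta\big(I_i(h)\big)-\alpha\big(I_i(h)\big)C_i\Big),
\qquad C_i(0)=C_i(L).
\end{equation}
The boundary condition expresses the periodic regime, which is assumed throughout.

\section{Optimization problem}\label{sec:opti}

States and co-states are absolutely continuous functions on $[0,L]$, and sums run over $i=1,\ldots,N_z$. As in~\cite{BLSS}, the multiplier of the objective function is normalized to $p_0=-1$.

\subsection{Constant volume}

Given a volume $V>0$, the problem is to maximize the average net growth rate
\begin{equation}\label{eq:P1}
\bar\mu_{N_z}(h):=\int_0^L\frac{h}{VN_z}\sum_i\mu\big(C_i,I_i(h)\big)\,\D x
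\tag{P1}
\end{equation}
over positive $h\in L^\infty(0,L)$, subject to~\eqref{eq:state} and to $v'=h$, $v(0)=0$, $v(L)=V$. Writing $p_i$ and $p_v$ for the co-states of $C_i$ and $v$, the Hamiltonian is
\begin{equation}\label{eq:H}
H=p_vh+\sum_i p_if_i(C_i,h)-\frac{h}{VN_z}\sum_i\mu\big(C_i,I_i(h)\big).
\end{equation}
An extremal is a solution of the optimality system
\begin{equation}\label{eq:optsys}
\begin{gathered}
C_i'=\partial_{p_i}H,\quad p_i'=-\partial_{C_i}H,\quad
v'=\partial_{p_v}H,\quad p_v'=-\partial_vH,\quad \partial_hH=0,\\
C_i(0)=C_i(L),\quad p_i(0)=p_i(L),\quad v(0)=0,\quad v(L)=V.
\end{gathered}
\end{equation}
The flat extremal is expressed through the following smooth functions of $h>0$:
\[
F(h):=\frac{h}{VN_z}\sum_i\mu_s\big(I_i(h)\big),\qquad
q_i(h):=\frac{Q_0}{VN_z}\,\frac{\gamma(I_i(h))}{\alpha(I_i(h))}.
\]

\begin{theorem}\label{thm:flat}
The constant depth $h^f:=V/L$ satisfies~\eqref{eq:optsys} with
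\[
C_i^f=\frac{\beta(I_i(h^f))}{\alpha(I_i(h^f))},\qquad
p_i^f=q_i(h^f),\qquad v^f(x)=h^fx,\qquad p_v^f=F'(h^f).
\]
This is the only solution of~\eqref{eq:optsys} with $h=h^f$.
\end{theorem}

\begin{proof}
Inserting~\eqref{eq:split} into~\eqref{eq:H} gives
\begin{equation}\label{eq:factor}
H=p_vh-F(h)+\sum_i\big(p_i-q_i(h)\big)\,f_i(C_i,h).
\end{equation}
At $(C_i^f,p_i^f,h^f)$, both factors of each product vanish, so the sum contributes to no first derivative of $H$. The equations in~\eqref{eq:optsys} thus read
\[
C_i'=0,\qquad p_i'=0,\qquad v'=h^f,\qquad p_v'=0,\qquad p_v=F'(h^f).
\]
The stated functions satisfy them, and also the boundary conditions.

For uniqueness, take any solution with $h=h^f$. By~\eqref{eq:factor}, each difference $w=C_i-C_i^f$ or $w=p_i-p_i^f$ satisfies $w'=\mp aw$ with $a=h^f\alpha(I_i(h^f))/Q_0>0$. Periodicity gives $0=\int_0^Lww'\,\D x=\mp a\int_0^Lw^2\,\D x$, so $w=0$. The remaining equations then determine $v$ and $p_v$.
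\end{proof}

\begin{remark}
The proof uses only that $\alpha>0$ and that $\alpha,\beta,\gamma,\zeta$ and the $I_i$ are differentiable. It applies unchanged to other kinetics and attenuation laws with these properties.
\end{remark}

\subsection{Non-constant volume}

In the second problem of~\cite{BLSS}, the depth is $y+h>0$, where $\int_0^Lh\,\D x=0$ and the mean depth $y>0$ is free. The function $\mu_s$ has the sign of the concave polynomial
\[
-k_d\tau R(\sigma I)^2+k_r(k-\tau R)\sigma I-k_rR.
\]
We assume that this polynomial has two roots $0<I_-<I_+$, so that $\mu_s>0$ on $(I_-,I_+)$. The extinction is now $\varepsilon=\varepsilon_0X+\varepsilon_1$, and the biomass concentration $X$ is regulated so that the light at depth $y$ equals $I_-$. With $Y:=\ln(I_s/I_-)$, this means that
\[
X(y)=\frac{Y-\varepsilon_1y}{\varepsilon_0y},\qquad
\widetilde I_i=I_s\exp\Big(-\theta_iY\,\frac{y+h}{y}\Big).
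\]
The objective is the areal productivity
\begin{equation}\label{eq:P2}
\Pi_{N_z}:=\int_0^L\frac{(y+h)X(y)}{LN_z}\sum_i\mu(C_i,\widetilde I_i)\,\D x.
\tag{P2}
\end{equation}
Treating $y$ as a state with $y'=0$, free end values and co-state $p_y$, we get the Hamiltonian
\[
\widetilde H=p_vh+\frac{y+h}{Q_0}\sum_ip_i\big(\beta(\widetilde I_i)-\alpha(\widetilde I_i)C_i\big)
-\frac{(y+h)X(y)}{LN_z}\sum_i\mu(C_i,\widetilde I_i).
\]
The optimality system contains the conditions
\begin{equation}\label{eq:optsys2}
C_i'=\partial_{p_i}\widetilde H,\quad C_i(0)=C_i(L),\qquad
p_y'=-\partial_y\widetilde H,\quad p_y(0)=p_y(L)=0.
\end{equation}
They suffice to exclude flat topographies, as in~\cite[Theorem~3.2]{BLSS}.

\begin{theorem}\label{thm:volume}
Assume that $\varepsilon_0,\varepsilon_1>0$ and $I_-<I_s<I_+$, and let $h_0>0$. Then~\eqref{eq:optsys2} has no solution with $h=0$ and $y=h_0$, whatever $p_i$ and $p_v$ are.
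\end{theorem}

\begin{proof}
For $h=0$, the intensities $\widetilde I_i=I_se^{-\theta_iY}$ lie in $(I_-,I_s)$ and do not depend on $y$. The uniqueness argument of Theorem~\ref{thm:flat} forces $C_i=\beta(\widetilde I_i)/\alpha(\widetilde I_i)$. For these values of $h$ and $C_i$, and for every $y>0$,
\[
\widetilde H=\frac{\varepsilon_1y-Y}{\varepsilon_0LN_z}\sum_i\mu_s(\widetilde I_i).
\]
The sum is positive, hence $p_y'=-\partial_y\widetilde H<0$. This is incompatible with $p_y(0)=p_y(L)$.
\end{proof}

\begin{remark}
The expansion of $-\partial_y\widetilde H$ printed in~\cite{BLSS} has an additional term $-p_v$. This term should be absent, since $p_vh$ does not depend on $y$. Theorem~\ref{thm:volume} concerns the equation $p_y'=-\partial_y\widetilde H$ itself.
\end{remark}

\section{Conclusions and future works}\label{sec:conclusion}

At constant volume and in the periodic regime, the flat topography is an extremal because the products in~\eqref{eq:factor} have a double zero at the steady state. What remains of the Hamiltonian is $p_vh-F(h)$, which fixes the multiplier.

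Like the original theorem, this is a first-order statement. On the basis of simulations with standard parameter values, it is conjectured in~\cite{BLSS} that the flat topography is a global maximizer of~\eqref{eq:P1}. We do not prove this conjecture. The exact formula~\eqref{eq:exact} below may be of use in studying it.

\appendix
\section{Second order estimate}\label{app:second}

Identity~\eqref{eq:split} also shows, with no use of co-states, that the derivative of $\bar\mu_{N_z}$ at $h^f$ vanishes in all directions that preserve the volume. This is a quantitative form, for the present model, of the phenomenon described in~\cite{KKGM}. Write
\[
f_i(C,h)=a_i(h)\big(c_i(h)-C\big),\qquad
a_i(h):=\frac{h\,\alpha(I_i(h))}{Q_0},\qquad
c_i(h):=\frac{\beta(I_i(h))}{\alpha(I_i(h))},
\]
and let $\|\cdot\|$ be the norm of $L^2(0,L)$.

\begin{proposition}
Let $J\subset(0,\infty)$ be a compact interval containing $h^f$. For every measurable $h:[0,L]\to J$ with $\int_0^Lh\,\D x=V$, the periodic problem~\eqref{eq:state} has a unique solution, and
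\[
\big|\bar\mu_{N_z}(h)-\bar\mu_{N_z}(h^f)\big|\leq K\,\|h-h^f\|^2,
\]
where $K:=\frac12\max_J|F''|+\sum_i\max_Ja_i\,\max_J|c_i'|\,\max_J|q_i'|$.
\end{proposition}

\begin{proof}
The map $C_i(0)\mapsto C_i(L)$ defined by the differential equation is affine, with slope $\exp(-\int_0^La_i(h)\,\D x)<1$. It therefore has exactly one fixed point. The periodic solution is Lipschitz and satisfies $\int_0^LC_i'\,\D x=\int_0^LC_iC_i'\,\D x=0$.

By~\eqref{eq:split}, the integrand of~\eqref{eq:P1} is $F(h)+\sum_iq_i(h)C_i'$. Hence
\begin{equation}\label{eq:exact}
\begin{aligned}
\bar\mu_{N_z}(h)-\bar\mu_{N_z}(h^f)={}&\int_0^L\big(F(h)-F(h^f)\big)\,\D x\\
&+\sum_i\int_0^L\big(q_i(h)-q_i(h^f)\big)C_i'\,\D x.
\end{aligned}
\end{equation}
Since $h-h^f$ has zero mean, Taylor's formula bounds the modulus of the first integral by $\frac12\max_J|F''|\,\|h-h^f\|^2$. Next, multiplying~\eqref{eq:state} by $C_i'/a_i(h)$ and integrating gives
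\[
\int_0^L\frac{(C_i')^2}{a_i(h)}\,\D x
=\int_0^L\big(c_i(h)-C_i\big)C_i'\,\D x
=\int_0^L\big(c_i(h)-c_i(h^f)\big)C_i'\,\D x.
\]
By the Cauchy--Schwarz inequality, $\|C_i'\|\leq\max_Ja_i\,\max_J|c_i'|\,\|h-h^f\|$. A second use of Cauchy--Schwarz, on each term of the sum in~\eqref{eq:exact}, yields the bound.
\end{proof}

\end{document}
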